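# The Complexity of Combining Hamming Distance and Sequence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conjunction of a Sequence$(l,u,k)$ constraint on each of two Boolean rows of length $n$ with a bound on the Hamming distance between the rows. The window length $k$ is part of the input, and the rows may have different domains. With a lexicographical ordering in place of the distance bound, propagation is known to be polynomial. We prove that with the distance bound it is NP-hard for every fixed $u-l\ge 1$, and polynomial for $l=u$. Under the Strong Exponential Time Hypothesis, for fixed $u=l+1$, the $O(nk^{2u})$ propagator given by a product automaton is optimal up to an absolute additive constant in the exponent. If the rows must be similar, a second propagator is polynomial for every fixed $l$. If they must be different, propagation is NP-hard for every fixed $l$.

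## 1 Introduction

A rostering model usually has one row of variables for each employee. Some constraints act within a row. For example, a Sequence constraint can require between $l$ and $u$ working days in any $k$ consecutive days. Other constraints link two rows. A solver can prune more if it propagates the link together with the constraints on both rows.

Katsirelos, Narodytska and Walsh [1] showed that this is affordable when the link is a lexicographical ordering. They turn any polynomial propagator for a row constraint $C$ into one for the conjunction C&Lex. For Boolean Sequence constraints they keep the $O(n^3)$ cost per branch of the propagator in [2]. For a Regular constraint with $T$ transitions they obtain $O(nT)$ time, which avoids the quadratic size of a product automaton. They close by proposing the same treatment for Hamming distance, so that employees can be given similar or different schedules.

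We determine how far this proposal can be taken for Sequence. Write Close for the conjunction with an upper bound on the distance, and Far for the conjunction with a lower bound. The table gives our results on enforcing domain consistency. SETH is the Strong Exponential Time Hypothesis, and $c\ge1$, $e\ge0$ are constants.

| Parameters | Close | Far |
|---|---|---|
| $l=u$ | polynomial | polynomial |
| $u-l\ge1$ fixed | NP-hard, W[1]-hard in $u$ | NP-hard, W[1]-hard in $u$ |
| $l$ fixed, $u$ arbitrary | polynomial | NP-hard |
| $l<u$ both fixed | $O(nk^{2u})$ | $O(nk^{2u})$ |
| $l<u$ both fixed: under SETH, time $O(n^ck^e)$ requires | $3c+e\ge 2l-2$ | $3c+e\ge 2u-4$ |

The main results are the lower bounds, Propositions 5 and 7. When $u=l+1$, each row can be propagated in time polynomial in $n$ alone. Under SETH, the pair nevertheless costs almost as much as expanding both rows into automata with about $k^u$ states and exploring their product.

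The lower bounds use long windows and different domains in the two rows. Different domains arise from individual availability and from branching. The same construction shows that the Boolean rostering model in the experiments of [1] is NP-complete with only two nurses, once days can be preassigned.

## 2 Background

The rows $\mathbf X=X[1],\dots,X[n]$ and $\mathbf Y=Y[1],\dots,Y[n]$ consist of variables whose domains are nonempty subsets of $\{0,1\}$. A variable is *free* if its domain is $\{0,1\}$ and *fixed* otherwise. We write $x,y$ for assignments within the domains and $H(x,y)$ for the number of positions where they differ. A constraint is *satisfiable* if it has a solution within the domains. Enforcing *domain consistency* (DC) removes exactly the values that occur in no solution. Enforcing DC therefore decides satisfiability, and $4n$ satisfiability tests suffice to enforce DC.

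Let $0\le l\le u\le k\le n$. A *window* is a set of $k$ consecutive positions. Sequence$(l,u,k)$ holds on a row iff every window contains between $l$ and $u$ ones [3]. Each of these inequalities sums an interval of variables, so their matrix is totally unimodular. Hence an affine objective can be optimized over the solutions in polynomial time [4]. Regular holds on a row iff the row is accepted by a given deterministic automaton [5].

In *Multicolored Clique* we are given a graph whose $N$ vertices are partitioned into $m$ nonempty independent sets, called classes. We ask for a clique with one vertex in each class. This problem is NP-complete, and W[1]-hard with parameter $m$ [6]. Under the Exponential Time Hypothesis (ETH), 3-SAT with $M$ clauses has no $2^{o(M)}$ algorithm [7]. The textbook reduction creates one class per clause and one vertex per literal occurrence. So under ETH, Multicolored Clique has no $2^{o(N)}$ algorithm.

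SETH states that for every $\delta<1$ there is a $q$ such that $q$-SAT on $\nu$ variables has no $O(2^{\delta\nu})$ algorithm [8].

## 3 The Close and Far constraints

Both constraints have parameters $l,u,k,d$ and require Sequence$(l,u,k)$ on $\mathbf X$ and on $\mathbf Y$. In addition, Close requires $H(\mathbf X,\mathbf Y)\le d$, and Far requires $H(\mathbf X,\mathbf Y)\ge d$.

### 3.1 Propagating with a product automaton

Our baseline combines a product construction, as in [1], with the standard filtering of weighted automata [9].

**Proposition 1.** *DC can be enforced on Close and on Far in time $O(n\min(k^{2u},4^k))$. If $l=u$, it can be enforced in time $O(n+k(l+1)^2)$.*

*Proof.* The state of a row consists of its last $k-1$ symbols, padded on the left with zeros. A state has at most $u$ ones, so there are at most $\min(k^u,2^k)$ states. Build a layered graph whose nodes are pairs of states. An arc into layer $i$ appends a value of $X[i]$ and a value of $Y[i]$. In each row the resulting $k$ symbols must contain at most $u$ ones, and at least $l$ ones if $i\ge k$. The arc has weight 1 if the two values differ and 0 otherwise.

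A value has a support iff it labels an arc on a complete path of weight at most $d$ (for Close) or at least $d$ (for Far). One forward and one backward pass find these arcs.

If $l=u$, a row satisfies Sequence iff it has period $k$ and its first window has $l$ ones. In each row, intersect the domains within each residue class modulo $k$. Use one layer per class, with nodes recording the number of ones chosen so far in each row. A mismatch has weight equal to the size of its class. The same two passes apply. ∎

### 3.2 Propagating Close when $l$ is small

If the rows should be similar, a position that is free in both needs a one only to meet a lower bound. This lets us remove $u$ from the exponent.

**Proposition 2.** *DC can be enforced on Close in time $(k+1)^{12l}\,n^{O(1)}$, whatever the value of $u$.*

*Proof.* It suffices to compute the minimum distance when both Sequence constraints are satisfiable. Among the pairs of solutions at minimum distance, choose $(x,y)$ with the fewest ones in total. Call a window *tight* for a row if that row has exactly $l$ ones in it. Call a position *shared* if both of its variables are free.

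Suppose that $X[i]$ is free, $x_i=1$, and $i$ lies in no window tight for $x$. Changing $x_i$ to 0 preserves Sequence, so $y_i=1$ by minimality of the distance. Moreover, $Y[i]$ is fixed or $i$ lies in a window tight for $y$, since otherwise both ones could be removed. The same holds with the rows exchanged. This has two consequences.

1. At a shared position outside all tight windows, both rows are 0.
2. In a tight window $J$, each row sets at most $3l$ free variables to 1. To see this, let $J$ be tight for $x$, so that $x$ has $l$ ones in it. A free one of $y$ in $J$ either coincides with one of these or lies in a window tight for $y$. Such windows meet $J$ in a prefix or a suffix. Two of them therefore cover all these positions, and they hold at most $2l$ ones of $y$.

A *snapshot* is a window with an assignment to both rows on it, within the domains, that sets at most $3l$ free variables to 1 in each row. There are at most $n(k+1)^{6l}$ snapshots. Form an acyclic graph on the snapshots, a source and a sink. It has an arc $\sigma\to\sigma'$ whenever $\sigma$ starts strictly before $\sigma'$. The source comes first, the sink comes last, and both have empty windows.

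The *segment* of this arc runs from the start of $\sigma$ to the end of $\sigma'$. It starts at 1 if $\sigma$ is the source and ends at $n$ if $\sigma'$ is the sink. On the segment, impose the domains, both snapshots, and the bounds for all windows inside it. Set both rows to 0 at its shared positions outside the two snapshots. The weight of the arc is the least number of mismatches in the segment outside the window of $\sigma$, or infinity if there is no solution. No position has two undetermined variables, so this objective is affine. The weight can thus be computed in polynomial time.

Along a path from source to sink, each segment after the first meets the union of the earlier ones in exactly one snapshot. Their solutions can therefore be joined. Every window lies within some segment, and each mismatch is counted once. So a path of finite weight gives a pair of solutions at that distance. Conversely, by (1) and (2), the tight windows of $(x,y)$ in order give a path of weight at most $H(x,y)$. A shortest path yields the minimum distance. ∎

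## 4 Lower bounds

We first show that a Sequence constraint can store numbers as the positions of ones. We then show that the distance between two rows can compare any stored number in one row with any stored number in the other.

### 4.1 Storing values in a row

Let $m,s\ge1$ and $W\ge m$, and put $u=m+s$ and $k=W+s$. A *frame* is a word $1^s\,w\,0^s$ whose *body* $w$ has length $W$. A frame has length $k+s$, slightly more than a window.

*Example 1.* Take $m=s=1$ and $W=5$, so the constraint is Sequence$(1,2,6)$. A frame with body $00100$ can be followed by one with body $01000$, $00100$, $00010$ or $00001$. The body $10000$ cannot follow, as it creates the window $100011$. The one can thus move freely to the right, but only one place to the left.

**Proposition 3.** *Let $x$ be a concatenation of frames with bodies $w_1,\dots,w_F$.*

*(a) If $x$ satisfies Sequence$(0,u,k)$, every body has at most $m$ ones. If it satisfies Sequence$(m,u,k)$, every body has exactly $m$ ones.*

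*Now suppose that each $w_t$ has exactly $m$ ones, at positions $p_{t,1}<\dots<p_{t,m}$.*

*(b) If $x$ satisfies Sequence$(0,u,k)$, then $p_{t+1,i}\ge p_{t,i}-s$ for all $t<F$ and $i\le m$.*

*(c) If these inequalities hold, and also $p_{t+1,i}<p_{t,i+1}$ for all $t<F$ and $i<m$, then $x$ satisfies Sequence$(m,u,k)$.*

*Proof.* (a) Both $1^sw_t$ and $w_t0^s$ are windows.

(b) The stretch from the $i$th one of $w_t$ to the $i$th one of $w_{t+1}$ contains $u+1$ ones. Its length, $k+s+p_{t+1,i}-p_{t,i}+1$, must therefore exceed $k$.

(c) Let $P_{t,1}<\dots<P_{t,u}$ be the positions of all ones within frame $t$, including the first $s$. The hypotheses give $P_{t+1,j}\ge P_{t,j}-s$ for all $j$, and $P_{t+1,j-1}<P_{t,j}$ for all $j>1$.

Consider a window that starts at position $a$ of frame $t$. If $a\le s+1$, it lies within the frame and contains the whole body, so it has between $m$ and $u$ ones.

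Otherwise it consists of the positions from $a$ onwards in frame $t$ and the positions before $a-s$ in frame $t+1$. Let $j$ count the ones before $a$ in frame $t$, and let $j'$ count the ones before $a-s$ in frame $t+1$. The window has $u-j+j'$ ones, so we need $j-s\le j'\le j$.

If $j'>0$, then $P_{t,j'}\le P_{t+1,j'}+s<a$, which gives $j'\le j$. If $j>s$, then
$$P_{t+1,j-s}\le P_{t+1,j-1}-(s-1)\le P_{t,j}-s<a-s,$$
which gives $j'\ge j-s$. In the remaining cases the inequalities are trivial. ∎

### 4.2 Comparing values across rows

A *program* with $m$ registers and $N$ values consists of:

- a partition of $\{1,\dots,N\}$ into nonempty intervals $I_1<\dots<I_m$;
- a list of *tests* $(a_\tau,b_\tau)\in\{1,\dots,N\}^2$ for $\tau=1,\dots,L$, where $L\ge1$;
- a set $U_\tau$ of *permitted* values for each test.

A *run* chooses vectors $A_\tau$ and $B_\tau$ for each $\tau$, with $A_\tau[i],B_\tau[i]\in I_i\cap U_\tau$. Every entry must be nondecreasing in $\tau$. Test $\tau$ is a *hit* if $a_\tau$ is an entry of $A_\tau$ and $b_\tau$ is an entry of $B_\tau$. The *length* of the program is
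$$\Lambda=L+\sum_{\tau<L}\bigl(|a_{\tau+1}-a_\tau|+|b_{\tau+1}-b_\tau|\bigr).$$

To simulate a program, we give each value a track in each row. The tracks of one row slide past those of the other. They occupy positions of opposite parity, so they meet only where we displace a track to perform a test.

**Proposition 4.** *Given a program and $s\ge1$, put $u=m+s$. We can construct domains for two rows of $F=O(s\Lambda)$ frames, with $k=O(sN)$ and $n=F(k+s)$, such that the following hold.*

*(a) For $l=m$ and $d=2(mF-h)$, Close is satisfiable iff some run has at least $h$ hits.*

*(b) For any $l\le m$ and $d=2mF$, Far is satisfiable iff some run has no hit.*

*The construction takes $O(n)$ arithmetic operations.*

*Proof.* Put $g=2s+2$ and $W=2gN$. Each frame has an integer *offset* $\theta$. Test $\tau$ receives three consecutive frames of offset
$$\theta_\tau=(s+1)(b_\tau-a_\tau).$$
The middle one is its *test frame*. Between these triples, insert frames so that consecutive offsets differ by at most 1. This uses $O(s\Lambda)$ frames.

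In a frame of offset $\theta$, *track* $v\in\{1,\dots,N\}$ is at body position
$$(s+1)N+gv+\theta\quad\text{in }\mathbf X,\qquad\qquad (s+1)N+gv+1-\theta\quad\text{in }\mathbf Y.$$
There is one exception: in test frame $\tau$, track $a_\tau$ of $\mathbf X$ is displaced one position to the right. As $|\theta|\le(s+1)(N-1)$, all positions lie in $\{1,\dots,W\}$.

In the first frame the *open* tracks are the $m$ values $\min I_i$. In the last frame they are the $m$ values $\max I_i$. In test frame $\tau$ they are the values in $U_\tau$. In all other frames every track is open. The variables on open tracks are free, and all other body variables are fixed to 0. The variables outside the bodies are fixed as the frames require.

The tracks have three properties.

1. A track moves by at most one position between consecutive frames. This is because the offset does not change on entering or leaving a test frame.
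2. Within a frame, the tracks of a row are in increasing order and at least $2s+1$ apart. With (1), if $v'<v$ then the position of track $v'$ in frame $t+1$ is at least $2s$ less than that of track $v$ in frame $t$.
3. Track $a$ of $\mathbf X$ and track $b$ of $\mathbf Y$ coincide exactly when the frame is a test frame $\tau$ and $(a,b)=(a_\tau,b_\tau)$. Without displacement their positions differ by $g(a-b)+2\theta-1$, which is odd. For the displaced track they differ by $g(a_\tau-b)+2\theta_\tau=g(b_\tau-b)$.

Take a run with $h'$ hits. In the first and last frames, put ones on all open tracks. In every other frame, put the ones of $x$ on the entries of $A_\tau$ and those of $y$ on the entries of $B_\tau$, where $\tau$ is the latest test frame so far. The $i$th body one always uses a track in $I_i$ and never moves to a lower track. By (1) and (2), both conditions of Proposition 3(c) hold, so both rows satisfy Sequence$(m,u,k)$. By (3), exactly $h'$ body positions have a one in both rows. Hence
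$$H(x,y)=2(mF-h').\tag{$*$}$$
This proves both "if" directions.

Conversely, let $(x,y)$ be a solution in (a) or (b). Every body has exactly $m$ ones. In (a) this is Proposition 3(a). In (b), that proposition gives at most $m$ ones per body, and the distance $2mF$ forces equality.

By (2) and Proposition 3(b), the track of the $i$th body one never decreases. It starts at $\min I_i$ and ends at $\max I_i$, so it stays in $I_i$. The tracks occupied in the test frames therefore form a run. By (3), its number $h'$ of hits satisfies $(*)$. This gives $h'\ge h$ in (a) and $h'=0$ in (b). ∎

In these instances the first bodies of the two rows are forced, and they differ. All solutions thus order the rows in the same way. After exchanging the rows if necessary, our lower bounds also hold with Lex$(\mathbf X,\mathbf Y)$ added.

### 4.3 Intractability

A run can change its registers, but only a limited number of times. We therefore repeat the tests until some round must see no change. This device is borrowed from Lokshtanov, Marx and Saurabh [10].

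**Proposition 5.** *Fix $s\ge1$ and let $u=l+s$, with $l$ and $k$ part of the input. Satisfiability of Close and of Far is NP-complete and W[1]-hard with parameter $u$. Under ETH, neither can be decided in time $2^{o(k)}n^{O(1)}$. Satisfiability of Far is also NP-complete for every fixed $l\ge0$, with $u$ and $k$ part of the input.*

*Proof.* Membership in NP is clear. We reduce from Multicolored Clique, and may assume that some class has two vertices. Number the vertices so that the classes are intervals $I_1<\dots<I_m$. Call an ordered pair of vertices *good* if they are equal or adjacent.

A multicolored clique exists iff there are $A,B\in I_1\times\dots\times I_m$ such that every pair $(A[i],B[j])$ is good. Indeed, the classes are independent, so the pairs with $i=j$ force $A=B$.

Both programs permit all values and consist of $2N$ identical rounds. The entries of a run increase at most $2(N-m)$ times in total. So in some round both vectors are constant.

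For Far, a round tests every pair that is not good. A clique gives a constant run with no hit. Conversely, the constant round of a run with no hit gives a clique.

For Close, a round has one list for each $(i,j)$. This list tests the good pairs of $I_i\times I_j$ in decreasing lexicographical order. Since $A[i]$ and $B[j]$ never decrease, each list has at most one hit. A clique gives a constant run with $h=2Nm^2$ hits. Conversely, a run with $h$ hits has a hit in every list, so its constant round gives a clique.

Proposition 4 now produces instances of polynomial size with $l=m$, $u=m+s$ and $k=O(N)$. The claims for fixed $s$ follow. For Far with fixed $l$, use Proposition 4(b) with $s=1$. Graphs with fewer than $l$ classes can be solved directly in polynomial time. ∎

The Boolean model in [1] has a Sequence constraint on each row and a labor demand on each column.

**Proposition 6.** *Given $l$, $k$, domains for two Boolean rows, and demands $\delta_i\in\{0,1\}$, it is NP-complete to decide whether both rows can satisfy Sequence$(l,l+1,k)$ with $X[i]+Y[i]\ge\delta_i$ for all $i$.*

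*Proof.* Membership in NP is clear. Take the Far instances above with $s=1$ and $l=m$. Sequence forces $m$ ones in every body. So the distance bound holds iff no body position has a one in both rows. Now exchange 0 and 1 everywhere. The row constraint becomes Sequence$(k-m-1,k-m,k)$. The distance bound becomes a demand of 1 at body positions and 0 elsewhere. ∎

### 4.4 Optimality of the product automaton

The last reduction stores the same clique in both rows. To reach the exponent $2u$, the rows must store independent information. We give each row half of a truth assignment, split into groups as in [11]. One further register in each row serves as a pointer into the other row.

**Proposition 7.** *Assume SETH. Fix integers $0\le l<u$ and reals $c\ge1$ and $e\ge0$.*

*(a) If satisfiability of Far with these $l,u$ can be decided in time $O(n^ck^e)$, then $3c+e\ge2u-4$.*

*(b) If satisfiability of Close with these $l,u$ can be decided in time $O(n^ck^e)$, then $3c+e\ge2l-2$.*

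*Proof.* In (a), put $m=u-1$ and $s=1$. In (b), put $m=l$ and $s=u-l$. Let $r=m-1$. In both cases we must show $3c+e\ge2r$, so we may assume $r\ge1$.

Take a $q$-CNF formula with $\nu$ variables and $M$ distinct clauses, so that $M=O(\nu^q)$. Adding dummy variables, split the variables into $2r$ groups of size $\lceil\nu/(2r)\rceil$. Each group has $S=2^{\lceil\nu/(2r)\rceil}$ assignments. An assignment to a group *satisfies* a clause if it makes one of its literals true.

Registers $1,\dots,r$ are *data registers* with $S$ values each. Entry $A[j]$ names an assignment to group $j$, and $B[j]$ names an assignment to group $r+j$. The entries $A[m]$ and $B[m]$ are the two *pointers*.

The program has $R=2rS$ rounds, and each round has one *stage* per clause. The interval $I_m$ is divided into $RM$ consecutive blocks, assigned to the stages in order. The tests of a stage permit all data values, but only the pointer values in its own block. A run can therefore choose its pointers afresh in each stage. The data entries increase at most $2r(S-1)<R$ times in total. So every run has a round in which the data is constant and names one truth assignment.

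*The stages for Far.* Each block has $r+1$ values. Consider a stage with clause $\gamma$ and block $z_0<\dots<z_r$. Its tests are, in order:

1. $(z_0,z_0)$;
2. for $j=1,\dots,r$, the tests $(z_j,b)$ for all $b\in I_j$ whose assignment to group $r+j$ does not satisfy $\gamma$, in increasing order of $b$;
3. for $j=1,\dots,r$, the tests $(a,z_j)$ for all $a\in I_j$ whose assignment to group $j$ does not satisfy $\gamma$, in increasing order of $a$.

Given a satisfying assignment, keep it in the data registers. In each stage choose a group that satisfies $\gamma$. For group $j\le r$, set $(A[m],B[m])=(z_0,z_j)$. For group $r+j$, set $(A[m],B[m])=(z_j,z_0)$. This run has no hit.

Conversely, take a run with no hit and a round with constant data. Suppose that this data falsifies $\gamma$. At test (1) of the stage for $\gamma$, some pointer is at least $z_1$. Suppose it is $A[m]$. Part (2) contains the tests $(z_j,B[j])$ for $j=1,\dots,r$, in this order. None is a hit, so by induction $A[m]>z_j$ at the $j$th of them. For $j=r$ this puts the pointer outside its block, a contradiction. If the pointer is $B[m]$, part (3) gives the same contradiction. Hence the data satisfies every clause.

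*The stages for Close.* Each block has $2r$ values. A stage with clause $\gamma$ and block $z_1<\dots<z_{2r}$ consists of *phases* $j=2r,\dots,1$, in this order. Phase $j$ starts with two copies of the test $(z_j,z_j)$ and continues with its *data tests*:

- if $j\le r$, the tests $(a,z_j)$ for all $a\in I_j$ whose assignment to group $j$ satisfies $\gamma$, in decreasing order of $a$;
- if $j>r$, the tests $(z_j,b)$ for all $b\in I_{j-r}$ whose assignment to group $j$ satisfies $\gamma$, in decreasing order of $b$.

Since the data tests are in decreasing order, at most one per phase is a hit. Say that a pointer *serves* phase $j$ if it equals $z_j$ at some test of that phase. Later phases have smaller $z_j$, so each pointer serves at most one phase of the stage. A phase that no pointer serves has no hit.

If both pointers serve the same phase, the stage has at most three hits, and three hits include a data hit. Otherwise no test $(z_j,z_j)$ is a hit, and the stage has at most two hits. A run with $h=3RM$ hits therefore has a data hit in every stage. Its round with constant data then names a satisfying assignment.

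Conversely, keep a satisfying assignment in the data registers. In each stage set both pointers to $z_j$, where group $j$ satisfies $\gamma$. This run has $3RM$ hits.

*Size.* Recall that $r$ and $s$ are constants. Both programs have $N=O(SM)$ values. A stage consists of $O(r)$ lists, each with one coordinate constant and the other strictly monotone. It therefore adds $O(N)$ to the length, and $\Lambda=O(RMN)=O(S^2M^2)$. Proposition 4 gives an equivalent instance with
$$k=O(SM),\qquad n=O(S^3M^3).$$
Building and solving this instance takes time
$$S^{3c+e}\,\nu^{O(1)}=2^{\nu(3c+e)/(2r)}\,\nu^{O(1)}.$$
The ratio $(3c+e)/(2r)$ does not depend on $q$. By SETH it is at least 1. ∎

For $u=l+1\ge4$ the two bounds coincide. Time $O(nk^{2u})$ is then achievable for both constraints, while SETH rules out $O(nk^{2u-7-\varepsilon})$ for every $\varepsilon>0$. It also follows that the $O(nT)$ propagator of [1] for Regular has no counterpart for Hamming distance, even on this restricted family of automata.

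**Proposition 8.** *Assume SETH, and let $c\ge1$ and $0<\varepsilon\le1$. DC cannot be enforced in time $O(n^cT^{2-\varepsilon})$ on the conjunction of two Regular constraints with an upper bound, or with a lower bound, on Hamming distance. This holds even if both rows use the same automaton with $T$ transitions, and it encodes a Boolean Sequence constraint.*

*Proof.* Fix $u$. Sequence$(u-1,u,k)$ has an automaton whose live states are the words of length less than $k$ with at most $u$ ones. It has $T=O(k^{u+1})$ transitions and can be built in time $O(nk^{u+1})$. The assumed propagator would decide Close or Far in time $O(n^ck^{(2-\varepsilon)(u+1)})$. For large $u$ we have $3c+(2-\varepsilon)(u+1)<2u-4$, contradicting Proposition 7. ∎

## 5 Related and future work

The question studied here comes from [1]. Hebrard, Hnich, O'Sullivan and Walsh [12] study similar and diverse solutions of general constraint problems. The closest hardness results we know are those of de Haan, Narodytska and Walsh [13]. They prove NP-hardness for Sequence rows with cardinality constraints on the columns, using unboundedly many rows and values. They also prove that Regular rows with such columns are W[2]-hard in the number of rows. Proposition 6 needs only two rows and two values, although it uses long windows.

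The difficulty of avoiding a product of arbitrary automata is known from work on intersection non-emptiness [14]. The new point in Propositions 7 and 8 is that the barrier holds for automata that only count ones in a window, although a single such constraint can be propagated without building its automaton.

Coupling two tractable problems is also a familiar source of hardness, as in integral two-commodity flow [15] and recoverable robust shortest paths [16]. Those reductions are free to design a graph. Here the constraint matrix is determined by $n$ and $k$, and the instance must be encoded in the domains. On the tractable side, finding two close solutions of a single cardinality constraint is polynomial [17]. So is finding minimally intersecting solutions of one totally unimodular system [18]. Proposition 6 shows that such tractability can be lost once different variables are fixed in the two copies.

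Three questions remain. The first is the exact exponent of $k$ for linear time in $n$ when $u=l+1$, which lies between $2u-7$ and $2u$ under SETH. The second is the coefficient of $l$ in the exponent for Close when $u$ is unbounded, which lies between 2 and 12 under SETH. The third is whether Close is fixed-parameter tractable in the distance $d$, since our reductions use large distances.
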